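# When is a hiring threshold performatively optimal? A critical wage in reverse causal labor markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-skill labor market of Somerstep, Sun and Ritov, an employer anticipates how workers will train for a noisy test and then chooses a hiring threshold. We ask whether this employer should use a threshold at all. With their flat-wage test and moderate wages, we prove that every hiring policy is dominated, worker by worker, by a single threshold. With a Gaussian test of variance $\sigma^2$, training cost $c$ and qualified workers, we find a phase transition at the wage $w=c\sigma^2$. One cutoff is optimal for every skill distribution when $w\le 0.98\,c\sigma^2$, and a bounded number of cutoffs suffices if and only if $w<c\sigma^2$. At high wages, thresholds can forfeit almost a third of the employer's utility, though never more than half.

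## 1 Introduction

A hiring rule selects workers, and it also determines how much they train. Somerstep, Sun and Ritov (2024) formalize this as *reverse causal* strategic learning: workers change their skill, and the change reaches the employer through a noisy score. They compare a reactive employer, who treats skills as fixed, with a performative employer, who anticipates the response.

In their market with continuous skills, both employers use thresholds. This is justified by their Proposition B.1, whose proof holds the skill distribution fixed and therefore covers only the reactive employer. A performative employer has a reason to do something else. A threshold gives little incentive to workers far above it, and rejecting a band of higher scores would make those workers train too.

We study when this pays, optimizing over all measurable, randomized policies.

1. We give a condition under which thresholds are performatively optimal for every skill distribution. We also prove their optimality in the flat-wage market of Somerstep et al., including its unqualified workers.
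2. Our main result, Theorem 3.1, concerns Gaussian tests and qualified workers. The number of cutoffs the employer needs is bounded over all skill distributions exactly when $w<c\sigma^2$. It equals one on at least 98% of that range and diverges at the endpoint.

**Related Work**

*Performative prediction:* Stable and optimal policies were defined by Perdomo et al. (2020). The closest structural result is due to Penn and Patty (2026). With $n$ behaviors whose score densities form a Chebyshev system, they show that $n-1$ cutoffs suffice, by counting the zeros of a marginal value function. They also show that rewarding low scores can be optimal. We count zeros of a function of the same kind. With a continuum of skills their bound is infinite, so ours must come from the strength of incentives.

*Selection with investment:* Augias and Perez-Richet (2023) prove that pass-fail rules are optimal with quadratic costs and linear utility, when skill is observed exactly and its density satisfies a monotonicity condition. Our scores are noisy, and our positive results make no assumption on the shape of the skill distribution.

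*Testing and contracts:* For a fixed population, thresholds form a complete class (Karlin and Rubin, 1956). Lemma 2.1 uses the same Neyman–Pearson comparison, which is also familiar from moral hazard (Innes, 1990). Theorem 2.2 combines it with the idea of *non-responsiveness* (Guesnerie and Laffont, 1984): a principal pools types when her preferred ordering of them opposes the implementable one. Gottlieb and Moreira (2022) obtain pooling in a model with transfers.

**Preliminaries**

A worker has innate skill $y\sim p$, where $p$ has bounded support. She may acquire any skill $z\ge y$ at cost $\frac c2(z-y)^2$. Her score $X$ has density $q(x\mid z)$, which is positive on a fixed interval and $L^1$-continuous in $z$. The ratio $q(x\mid z')/q(x\mid z)$ is nondecreasing in $x$ for $z'>z$.

A policy $f$ hires score $x$ with probability $f(x)\in[0,1]$ and pays the wage $w>0$. Put
$$H_f(z)=\int f(x)q(x\mid z)\,dx,\qquad k=w/c .$$
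The worker chooses $z_f(y)$, the largest maximizer of $kH_f(z)-\frac12(z-y)^2$ over $z\ge y$. Every maximizer lies in $[y,y+\sqrt{2k}]$. The constraint $z\ge y$ is our addition. It says that skill cannot be destroyed, and it has no effect under any nondecreasing policy.

For an increasing productivity function $u$, the employer receives
$$R(y,f)=u(z_f(y))\,H_f(z_f(y)),\qquad U(f)=\mathbb E\,R(y,f).$$
A policy is *optimal* if it maximizes $U$. We identify the threshold $\mathbf 1\{x>t\}$ with $t$ and write $T(z,t)=\mathbb P(X>t\mid z)$. Hiring everyone and hiring no one count as thresholds.

**Example 1.1 (power test).** The flat-wage experiments of Somerstep et al. use $q(x\mid z)=(z+1)x^z$ on $(0,1)$, skills $y\ge0$, and $u(z)=az-1$.

**Example 1.2 (Gaussian test).** Let $X\sim\mathcal N(z,\sigma^2)$ and $u(z)=z$. This is their other test, used here with a flat wage. Dividing skills and scores by $\sigma$, we take $\sigma=1$ and $k=w/(c\sigma^2)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

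## 2 Thresholds as a complete class

Say that thresholds are *complete* on a set of skills if, for every policy $f$, there is one threshold $\theta$ with $R(y,f)\le R(y,\theta)$ for all $y$ in the set. Restricting to thresholds then loses nothing, for any population on that set.

### 2.1 Personal bars

Given $f$, define $\tau(z)$ by $T(z,\tau(z))=H_f(z)$. We call $t_f(y)=\tau(z_f(y))$ the *personal bar* of worker $y$.

**Lemma 2.1.** *For every policy $f$:*

1. *$z_f$, $\tau$ and $t_f$ are nondecreasing.*
2. *If $u(z_f(y))\ge0$, then $R(y,f)\le R(y,t_f(y))$.*
3. *In Examples 1.1 and 1.2, $z_f(y)-y\le k\,\partial_zT(z_f(y),t_f(y))$.*

A complicated policy can thus hold stronger workers to higher bars, but never to lower ones. This is useless to an employer who would prefer lower ones.

**Theorem 2.2.** *Suppose $u\ge0$ on $[0,\infty)$. Suppose that for each $y\ge0$ the function $t\mapsto R(y,t)$ is single-peaked, with a peak $t^*(y)$ that is nonincreasing in $y$. Then thresholds are complete on $[0,\infty)$.*

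**Corollary 2.3.** *Let $u(z)=z$ and $X=z-\xi$, where $\xi$ has distribution function $G$ and a positive, log-concave, $C^2$ density $g$. Put $\psi=-g'/g$. If $kg'<1$ and $k(G\psi)'\le1$ everywhere, then thresholds are complete on $[0,\infty)$. For the Gaussian test this holds when $k\le4/5$.*

### 2.2 The market with a power test

Theorem 2.2 does not cover Example 1.1. Some workers there are unprofitable, and $R(y,\cdot)$ need not be single-peaked. An additional convexity argument handles these workers.

**Theorem 2.4.** *In Example 1.1, if $a\ge1$ and $w/c\le1/2$, then thresholds are complete on $[0,\infty)$.*

The baseline parameters of Somerstep et al. have $a\in\{2,4\}$ and $w/c\le1/4$. At those values, their search over thresholds is in effect a search over all policies.

## 3 Strategic hiring with a Gaussian test

We now work in Example 1.2. A population is *qualified* if its support is a bounded subset of $[0,\infty)$. A reactive employer would hire all of it, so every rejection serves only to create incentives.

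### 3.1 Effects of the wage on the number of cutoffs

A policy has *at most $n$ cutoffs* if the line splits into $n+1$ intervals, on each of which the policy is a.e. $0$ or a.e. $1$. Let $N(k)$ be the least $n$ such that every qualified population has an optimal policy with at most $n$ cutoffs. Set $N(k)=\infty$ if there is no such $n$.

**Theorem 3.1.** *Every qualified population has an optimal policy. With $k=w/(c\sigma^2)$ and an absolute constant $c_0>0$, the following hold:*

1. *If $k\le0.98$, then $N(k)=1$.*
2. *If $k<1$, then $\displaystyle c_0\log\frac1{1-k}\le N(k)\le 2+\frac1{3(1-k)}$.*
3. *If $k\ge1$, then $N(k)=\infty$. For each $n$, there is a qualified population with at most $n+1$ skill levels for which no policy with fewer than $2n-1$ cutoffs is optimal.*

For intuition, consider a worker of skill $z$ who is almost always hired. Accepting the score $x$ gains her output $z$ and changes her training by $k(x-z)$, both weighted by $\varphi(x-z)$. The net gain is positive when $x>(1-1/k)z$. For $k<1$ this ideal bar falls with skill, which Lemma 2.1 says no policy can imitate. For $k>1$ it rises, and the employer can give each tier of workers its own band of rejected scores.

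The transition comes entirely from the employer's side. The worker's objective is strictly concave under every policy for all $k\le2$.

### 3.2 Effects of thresholds on employer utility

The constructions behind Theorem 3.1 use rare scores, and their gains can be tiny. At high wages the gain from abandoning thresholds is substantial.

**Proposition 3.2.**

1. *For every $k$ and every qualified population, $\sup_tU(t)\ge\frac12\max_fU(f)$.*
2. *For equally likely skills $0$ and $\sqrt{2k}$, $\sup_tU(t)\le(\frac23+o(1))\max_fU(f)$ as $k\to\infty$.*

The restriction to qualified workers in Theorem 3.1 cannot be dropped.

**Proposition 3.3.** *If $0<k\le1$ and the skills $-3$ and $3$ are equally likely, then no threshold is optimal.*

Here the employer gains by accepting extremely low scores, because this discourages unprofitable workers from training toward the bar. The effect is analogous to the left-tailed rules of Penn and Patty (2026).

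## 4 Conclusion

A monotone likelihood ratio justifies thresholds for a reactive employer, but a performative employer needs more. Thresholds remain optimal for the power test at moderate wages. For the Gaussian test with qualified workers, optimal policies have bounded complexity exactly below the wage $c\sigma^2$.

We have not determined the growth rate of $N(k)$ as $k\uparrow1$, the point in $[0.98,1)$ where it first exceeds one, or the worst-case ratio in Proposition 3.2, which lies in $[1/2,2/3]$.

## A Section 2 Proofs

### A.1 Proof of Lemma 2.1

If $f$ is a.e. $0$ or a.e. $1$, the claims are immediate. Otherwise fix $z$, and let $t=\tau(z)$ and $\Lambda(x)=q(x\mid z')/q(x\mid z)$. Then
$$H_f(z')-T(z',t)=\int\big(f(x)-\mathbf 1\{x>t\}\big)\big(\Lambda(x)-\Lambda(t)\big)q(x\mid z)\,dx .$$
The first factor is nonnegative below $t$ and nonpositive above $t$. Hence
$$H_f(z')\ge T(z',t)\ \text{ for }z'\le z,\qquad H_f(z')\le T(z',t)\ \text{ for }z'\ge z. \tag{1}$$
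In particular, $\tau$ is nondecreasing.

Suppose $y<y'$ and $z_f(y')<z_f(y)$. Both choices are then feasible for both workers. Adding their optimality inequalities gives $(z_f(y)-z_f(y'))(y'-y)\le0$, a contradiction. This proves part 1.

Now take $z=z_f(y)$. By (1), replacing $f$ with $t$ preserves the worker's payoff at $z$ and weakly lowers it below $z$. Her response to $t$ is therefore at least $z$, which gives part 2.

Part 3 is trivial if $z=y$. Otherwise $z-y=kH_f'(z)$, and (1) gives $H_f'(z)\le\partial_zT(z,t)$. ∎

### A.2 Proof of Theorem 2.2

We use the following *interval fact*. Consider an ordered family of pairs in $[-\infty,\infty]$, with one coordinate nondecreasing and the other nonincreasing. Then the closed intervals spanned by the pairs have a common point. Indeed, none lies strictly to the left of another, so the supremum of the left endpoints belongs to all of them.

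Applied to $(t_f(y),t^*(y))$, this gives one $\theta$ lying between $t_f(y)$ and $t^*(y)$ for every $y$. Lemma 2.1 and single-peakedness give $R(y,f)\le R(y,t_f(y))\le R(y,\theta)$. ∎

### A.3 Proof of Corollary 2.3

Under a threshold $t$, the worker's objective is strictly concave. She chooses $z=y+kg(d)$, where $d=z-t$. Since $y-t=d-kg(d)$, the map $t\mapsto d$ is a decreasing bijection. Moreover,
$$R=(y+kg(d))G(d),\qquad \partial_dR=g(d)\,\big[y+kg(d)-kG(d)\psi(d)\big].$$
The bracket is positive where $\psi\le0$, strictly decreasing in $d$ where $\psi>0$, and increasing in $y$. So $R$ is single-peaked, and its peak $d^*(y)\le\infty$ is nondecreasing in $y$.

If $d^*$ is finite, then $t^*=kG(d^*)\psi(d^*)-d^*$, which is nonincreasing in $d^*$. Otherwise $t^*=-\infty$. Theorem 2.2 applies.

For the Gaussian test, $g'\le\varphi(1)<1/4$ and $(G\psi)'=\Phi(d)+d\varphi(d)<5/4$. ∎

### A.4 Proof of Theorem 2.4

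Put $\lambda=1+z$, $\lambda_0=1+y$ and $b=1+1/a\in(1,2]$. Rescale $u$ to $\lambda-b$. Index the threshold $e^{-s}$ by $s$ and write $v=s\lambda$, so that $T=1-e^{-v}$. With primes denoting $\partial_\lambda$, define
$$V=\lambda-kse^{-v},\qquad P=(\lambda-b)(1-e^{-v}),$$
$$W(\lambda,s)=\lambda(\lambda-b)V'+k(1-v)P'=(\lambda-b)(\lambda+kse^{-v})+k(1-v)(1-e^{-v}).$$
Direct differentiation gives, for $\lambda\ge1$,
$$\lambda W'-W=\lambda^2-k+ke^{-v}\big[1+v-2v^2+sb(1+v)\big]\ge1-k-9e^{-5/2}k>0.$$
Thus $W/\lambda$ is strictly increasing in $\lambda$. Note also that $W(b,s)$ has the sign of $1-bs$.

**Step 1: ideal thresholds.** The response to $s$ solves $V(\lambda)=\lambda_0$. Implicit differentiation gives
$$\partial_sR(y,s)=e^{-v}W/V',\qquad dv/ds=(\lambda+kse^{-v})/V'>0.$$
Let $h=1-e^{-v}$ and $J(h)=-(1-h)\log(1-h)$. The response satisfies $\lambda(\lambda-\lambda_0)=kJ(h)$. Since $J$ is concave, $\lambda$ is concave in $h$. Hence $R=(\lambda-b)h$ is positive on an interval of $h$ and strictly log-concave there.

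When this interval is nonempty, $\max\{R(y,\cdot),0\}$ has a single peak $s^*(y)$. The peak is finite because $W<0$ for large $s$.

At the peak, $W=0$ and $\lambda>b$. So $W(b,s^*(y))<0$, that is, $s^*(y)>1/b$. A worker $y'>y$ facing $s^*(y)$ chooses a larger $\lambda$, so she has $R>0$ and $W>0$. Therefore $s^*(y')>s^*(y)$.

**Step 2: choosing the threshold.** We may assume $0<H_f<1$. Put $\zeta(\lambda)=-\log\tau(\lambda-1)$, which is continuous and nonincreasing.

Let $Q=\{y:R(y,f)>0\}$. For $y\in Q$, put $s_f(y)=\zeta(1+z_f(y))\le\zeta(b)$. Lemma 2.1 gives $0<R(y,f)\le R(y,s_f(y))$, so $s^*(y)$ is defined.

We find $s^\circ$ such that, with $D(\lambda)=H_f(\lambda-1)-(1-e^{-s^\circ\lambda})$:

- (i) $s^\circ$ lies between $s_f(y)$ and $s^*(y)$ for all $y\in Q$;
- (ii) $D(\lambda)W(\lambda,s^\circ)\le0$ on $[1,b]$.

Suppose $\zeta(b)\ge1/b$. Apply the interval fact to the pair $(\zeta(b),1/b)$ followed by the pairs $(s_f(y),s^*(y))$. This gives (i) with $1/b\le s^\circ\le\zeta(b)$. Then $D\ge0\ge W$ on $[1,b]$, which is (ii).

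Suppose $\zeta(b)<1/b$, so that $W(b,\zeta(b))>0$. Let $\lambda^\circ$ be a zero of $W(\lambda,\zeta(\lambda))$ in $[1,b)$, or let $\lambda^\circ=1$ if there is none. Put $s^\circ=\zeta(\lambda^\circ)$. Then $D(\lambda^\circ)=0$, with $D\ge0\ge W$ to the left of $\lambda^\circ$ and $D\le0<W$ to its right. This is (ii). Also $W(b,s^\circ)>0$, so $\zeta(b)\le s^\circ<1/b$, which gives (i).

**Step 3: domination.** For $y\in Q$, property (i) and Step 1 give $R(y,f)\le R(y,s^\circ)$.

For $y\notin Q$, we have $\lambda=1+z_f(y)\le b$. Let $\tilde\lambda$ be her response to $s^\circ$. If $\tilde\lambda\ge b$, then $R(y,s^\circ)\ge0\ge R(y,f)$.

Assume $\tilde\lambda<b$, and evaluate $v,V,P,W$ at $s^\circ$. Lemma 2.1(3) and the concavity of $J$ give
$$\lambda-\lambda_0\le\frac k\lambda J\big(H_f(\lambda-1)\big)\le kse^{-v}+\frac{k(1-v)D}\lambda .$$
Thus $V(\tilde\lambda)=\lambda_0\ge V(\lambda)-k(1-v)D/\lambda$.

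On $[1,b]$, we have $P'=e^{-v}(e^v-1-s(b-\lambda))\ge0$, because $b-\lambda\le\lambda$. There $P'$ is increasing, while $V'$ is positive and decreasing. So $P$ is a convex, nondecreasing function of $V$, and
$$P(\tilde\lambda)\ge P(\lambda)-\frac{P'(\lambda)}{V'(\lambda)}\cdot\frac{k(1-v)D}\lambda .$$
It follows from (ii) that
$$R(y,f)-R(y,s^\circ)=(\lambda-b)D+P(\lambda)-P(\tilde\lambda)\le\frac{DW}{\lambda V'}\le0.\qquad∎$$

## B Section 3 Proofs

### B.1 A first-order condition

Write $H=H_f$, $z=z_f(y)$ and $\rho=1-f$. Then
$$H'(z)=\int\rho(x)(z-x)\varphi(z-x)\,dx,\qquad H''(z)=\int\rho(x)\big(1-(z-x)^2\big)\varphi(z-x)\,dx. \tag{2}$$
In particular, $|H''|\le2\varphi(1)<1/2$. Evaluating $H$ and its derivatives at $z$, define
$$m=\frac{k(H+zH')}{1-kH''}\,\mathbf 1\{H'\ge0\},\qquad L(x)=z+m(x-z),\qquad S(x)=\mathbb E\big[\varphi(x-z)L(x)\big].$$

**Lemma B.1.** *Let $f$ be optimal, and suppose $k|H''|\le1/2$ within distance $1+\sqrt{2k}$ of the support of $p$. (This is automatic if $k\le1$.) Then $f=1$ a.e. on $\{S>0\}$ and $f=0$ a.e. on $\{S<0\}$.*

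*Proof.* Fix a policy $\tilde f$. Let $f_\epsilon=f+\epsilon(\tilde f-f)$ and $D=H_{\tilde f}-H$. For small $\epsilon\ge0$, each worker's objective is strongly concave on a neighborhood of $[y,y+\sqrt{2k}]$. Her response is therefore unique and Lipschitz in $\epsilon$, uniformly in $y$.

By the implicit function theorem, the right derivative of her response at $\epsilon=0$ is:

- $kD'(z)/(1-kH'')$ if $H'(z)>0$;
- the positive part of this expression if $H'(z)=0$;
- $0$ if $H'(z)<0$.

In the middle case $H+zH'=H\ge0$. So in every case the right derivative of $R(y,f_\epsilon)$ is at least $zD(z)+mD'(z)$. Dominated convergence and optimality give
$$0\ge\mathbb E[zD(z)+mD'(z)]=\int(\tilde f-f)S\,dx.$$
Take $\tilde f=\mathbf 1\{S>0\}$. ∎

When $H'(z)\ge0$, substituting (2) yields the identity
$$(1-kH'')L(x)=(1-k)z+kxH+kz\int\rho(x')(z-x')(x-x')\varphi(z-x')\,dx'. \tag{3}$$

### B.2 Proof of Theorem 3.1

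**Step 0: existence.** Take a maximizing sequence $f_n$ converging weak\* to $f$. The functions $H_{f_n}$ are uniformly Lipschitz, so they converge locally uniformly to $H_f$. Every limit point of $z_{f_n}(y)$ is thus a best response to $f$.

Among best responses, the largest has the largest cost, hence the largest $H_f$, hence the largest $zH_f$. So $\limsup_n R(y,f_n)\le R(y,f)$, and $f$ is optimal by Fatou's lemma.

Finite thresholds earn positive utility, so an optimal policy has $f\not\equiv0$ and $\mathbb P(z>0)>0$. Also $f\equiv1$ is not optimal: it has $m=k$, so $S<0$ far to the left, contrary to Lemma B.1. Thus $N(k)\ge1$, with equality for $k\le1/2$ by Corollary 2.3.

In Steps 1–5, let $1/2\le k\le1$, put $\eta=1/k-1$, and let $f$ be any optimal policy.

**Step 1: all nonnegative scores are hired.** We have $m\ge0$, so $S>0$ to the right of all chosen skills. Since $f\not\equiv1$, the point $x_1=\max\{x:S(x)\le0\}$ exists, and $\rho=0$ a.e. above it.

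Suppose $x_1\ge0$. If $z\le x_1$, then $L(x_1)\ge z$. If $z>x_1$, then $H'(z)>0$ by (2), and $L(x_1)>0$ by (3). Hence $S(x_1)>0$, a contradiction. So $S>0$ on $[0,\infty)$.

**Step 2: reduction to a Laplace transform.** By Step 1 and (2), every worker has $H\ge\Phi(z)$ and $0<H'\le\varphi(z)$. Hence $z=y+kH'(z)>0$. Put
$$A=H+zH',\qquad B=\int\rho(x)\,|x|\,(z-x)\varphi(z-x)\,dx.$$
Then
$$\Phi(z)\le A\le1+z\varphi(z)\le\tfrac54,\qquad 0\le B\le\int_0^\infty r(z+r)\varphi(z+r)\,dr=\bar\Phi(z),$$
and $\frac16\le m\le\frac52$. By (3) at $x=0$,
$$L(x)=m(x+\beta),\qquad\beta=z(\eta+B)/A.$$
Therefore $S(-s)=-e^{-s^2/2}F(s)$, where
$$F(s)=\mathbb E\big[m\varphi(z)e^{-sz}(s-\beta)\big].$$
All zeros of $F$ are positive, and their number bounds the number of cutoffs of $f$.

Write $\beta=\eta z+\varepsilon$. The bounds on $A$ and $B$ give
$$-\eta z^2\varphi(z)\le\varepsilon\le\frac{z\bar\Phi(z)}{k\Phi(z)}. \tag{4}$$

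To estimate the right side, note that $4\Phi\bar\Phi$ is the probability that a standard planar Gaussian leaves $[-z,z]^2$. Comparison with the inscribed disc gives $4\Phi\bar\Phi\le e^{-z^2/2}$. So $(\log(\Phi/\bar\Phi))'\ge4\varphi(0)>3/2$, and $\bar\Phi/\Phi\le e^{-3z/2}$.

Both $ze^{-3z/2}$ and $z^2e^{-3z/2}$ are below $1/4$. Both $z^2\varphi(z)$ and $z^3\varphi(z)$ are below $1/2$, and $\eta\le1/(2k)$. Hence
$$\max\{1,z\}\,|\varepsilon|\le\frac1{4k}\le\frac12. \tag{5}$$

**Step 3: one cutoff for $k\le0.98$.** Let $k<1$ and put $\Delta=z-s/\eta$, so that $\beta-s=\eta\Delta+\varepsilon$. Then
$$F'(s)+\frac s\eta F(s)=\mathbb E\big[m\varphi(z)e^{-sz}(1+\eta\Delta^2+\varepsilon\Delta)\big]. \tag{6}$$
By (5),
$$1+\eta\Delta^2+\varepsilon\Delta\ge1-\frac{\varepsilon^2}{4\eta}\ge1-\frac1{64k(1-k)}.$$
This is positive for $1/2\le k\le0.98$. Then $e^{s^2/(2\eta)}F(s)$ is strictly increasing, and $F$ has at most one zero. This proves part 1.

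**Step 4: the upper bound for $k<1$.** First let $s\ge1$. If $\eta|\Delta|\ge1/2$, then $\eta\Delta^2+\varepsilon\Delta\ge0$ by (5). Otherwise $z=s/\eta+\Delta>|\Delta|$, so $|\varepsilon\Delta|\le1/2$. In both cases the integrand in (6) is positive. Hence $F$ has at most one zero in $[1,\infty)$.

Now suppose $F$ has zeros $0<s_1<\dots<s_n<1$, with $n\ge2$. Let $\Pi(z)$ be $(-1)^{n-1}$ times the divided difference of $s\mapsto e^{-sz}$ at these points. It is a linear combination of the functions $e^{-s_iz}$. Since $F(s)=-\mathbb E[m\varphi(z)(\partial_z+\beta)e^{-sz}]$, we obtain
$$\mathbb E\big[m\varphi(z)\big(\Pi'(z)+\beta\,\Pi(z)\big)\big]=0. \tag{7}$$

By the Hermite–Genocchi formula, this divided difference is the integral of the $(n-1)$-st derivative against a positive measure $\mu$ on $[s_1,s_n]$ that depends only on the nodes. Thus $\Pi(z)=z^{n-1}\int e^{-sz}\,d\mu(s)>0$. Using $\beta\ge4\eta z/5$,
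$$\frac{\Pi'}\Pi+\beta\ge\frac{n-1}z-1+\frac{4\eta z}5\ge4\sqrt{\frac{\eta(n-1)}5}-1.$$
So (7) forces $n\le1+5/(16\eta)$. In total, $F$ has at most $2+5/(16\eta)\le2+1/(3(1-k))$ zeros.

**Step 5: the lower bound for $k\le1$.** Let $\gamma>0$ and a large $M$ be absolute constants, chosen below in that order. Suppose $\eta\le M^{-2n-1}$. Take the skills $y_j=M^j$ for $0\le j\le n$, with probabilities proportional to
$$p_0=\gamma,\qquad p_j=y_j/\varphi(y_j)\quad(j\ge1).$$

Step 2 gives $0<z_j-y_j\le\varphi(y_j)$. By (5), every $\beta_j<1$. So $F>0$ on $[1,\infty)$, and $\rho=1$ a.e. below $-1$. Since $1\le z_0\le2$,
$$\beta_0\ge\tfrac45\int_1^\infty(z_0+r)\varphi(z_0+r)\,dr\ge\tfrac45\varphi(3).$$
For $j\ge1$, (4) and $z\bar\Phi(z)\le\varphi(z)$ give $\beta_j\le2\eta y_j+4\varphi(y_j)$. Hence $\sum_{j\ge1}y_j\beta_j=O(1/M)$.

The quantities $m_j$, $\varphi(z_j)/\varphi(y_j)$ and $e^{-s(z_j-y_j)}$ lie between positive absolute constants for $0<s\le1$. So for large $M$ and $0<s\le1/M$, up to normalization,
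$$F(s)=-\gamma a_0(s)+\sum_{j=1}^na_j(s)\,sy_je^{-sy_j}+O(1/M),\qquad c_1\le a_j(s)\le c_2 .$$
The constants $c_1,c_2>0$ and the implied constant do not depend on $\gamma,M,n,k$ or $f$. Choose $\gamma=c_1/(2ec_2)$.

For $1\le j\le n$, the $j$-th term alone gives $F(M^{-j})\ge c_1/(2e)-O(1/M)$. At $s=M^{-j-1/2}$, the bound $re^{-r}\le\min\{r,1/r\}$ gives $F(s)\le-\gamma c_1+O(M^{-1/2})$.

For large $M$, the continuous function $F$ therefore alternates in sign at $2n$ points. By Lemma B.1, $f$ has at least $2n-1$ cutoffs. Together with $N(k)\ge1$, this gives the lower bound in part 2. When $k=1$ we have $\eta=0$, so $n$ is arbitrary.

**Step 6: $k>1$.** Put $\kappa=1-1/k$. Fix $n$ and a large spacing $\ell$. Take the skills $y_i=K+i\ell$ for $1\le i\le n$, with probabilities $p_i\propto e^{y_i^2/(2k)}$, and let $K\to\infty$. Then $\min_ip_i\ge e^{-O(K)}$. Call a quantity *negligible* if it is $O(e^{-\alpha K^2})$ for some $\alpha>0$, uniformly over optimal $f$.

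Write $H(z_i)=\Phi(d_i)$. Lemma 2.1(3) gives $z_i-y_i\le k\varphi(d_i)$. Hence
$$R(y_i,f)-y_i\le k\varphi(d_i)-K\bar\Phi(d_i)\le k\varphi\Big(\frac K{2k}\Big)-\frac K2\bar\Phi(d_i),$$
because $k\varphi(d)-\frac K2\bar\Phi(d)$ is largest at $d=K/(2k)$.

Hiring everyone earns $\mathbb E y$, so the left side has nonnegative mean. It follows that each $1-H(z_i)$ is negligible.

Apply Cauchy–Schwarz to (2) with weight $\varphi(z_i-x)$. Within any fixed distance of $z_i$, it bounds $|H'|$ and $|H''|$ by $O(\sqrt{1-H(z_i)})$. So Lemma B.1 applies, $z_i-y_i$ is negligible, and $0\le m_i\le2k$.

For $x\ge K$ we now have $L_i(x)\ge K-2k(n\ell+1)>0$. Thus $f=1$ a.e. above $K$, and $H'(z_i)\ge0$ by (2). Consequently $m_i-k$ is negligible.

For bounded $x-\kappa K$, we obtain
$$L_i(x)=k(x-\kappa y_i)+o(1),\qquad\varphi(x-z_i)=(1+o(1))\varphi(x-y_i).$$
Also, $p_i\varphi(x-y_i)$ equals $e^{-(x-\kappa y_i)^2/(2\kappa)}$ times a positive factor independent of $i$. Hence $S(x)$ is a positive multiple of
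$$\sum_{i=1}^n(x-\kappa y_i)\,e^{-(x-\kappa y_i)^2/(2\kappa)}+o(1).$$
At $x=\kappa y_j\pm1$, the $j$-th term is $\pm e^{-1/(2\kappa)}$, and it outweighs the others if $\ell$ is large. For large $K$, $S$ therefore alternates in sign at $2n$ points. This completes part 3. ∎

### B.3 Proof of Proposition 3.2

Let $r^*=\sup_tR(0,t)$. Translation invariance gives $R(y,t)\le y+R(0,t-y)\le y+r^*$. By Lemma 2.1, $U(f)\le\mathbb Ey+r^*$. Hiring everyone earns $\mathbb Ey$. Since $R(y,t)\ge R(0,t)$, we also have $\sup_tU(t)\ge r^*$. This proves part 1.

For part 2, measure skills and scores in units of $\sqrt{2k}$. The skills become $0$ and $1$, workers maximize $H(z)-(z-y)^2$, and the noise tends to zero. Fix a small $\delta>0$.

Consider hiring on $[1-2\delta,1-\delta]\cup[2-\delta,\infty)$. Worker $0$ can secure $1-(1-2\delta)^2-o(1)$. Any choice with this payoff has $z\ge1-2\delta-o(1)$, and hence $H\ge1-o(1)$. Likewise, worker $1$ chooses $z\ge2-\delta-o(1)$ with $H\ge1-o(1)$. This policy earns at least $\frac32(1-\delta)-o(1)$.

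Now consider a threshold $t$, recalling that $z\le y+1$ always. If $t\ge1+\delta$, worker $0$ is hired with probability $o(1)$, so $U(t)\le1+o(1)$. If $t<1+\delta$, worker $1$ can secure $1-4\delta^2-o(1)$, so she chooses $z\le1+2\delta+o(1)$. Then $U(t)\le1+\delta+o(1)$. Both estimates are uniform in $t$. Let $\delta\to0$. ∎

### B.4 Proof of Proposition 3.3

Each worker trains by at most $\varphi(0)<0.4$, so the weaker worker chooses $z_-\in[-3,-2.6]$. The threshold $0$ gives $2U\ge3\Phi(3)-3\Phi(-2.6)>2.9$. A threshold $t<z_-$ gives $2U\le3.4-1.3$, and $t=\infty$ gives $0$.

An optimal threshold would therefore be finite, with $t\ge z_-$. Then $H'(z_-)/H(z_-)\ge2\varphi(0)>1/2.6$, so the weaker worker has $m<0$. As $x\to-\infty$, her term in $S(x)$ is positive and dominates the other. Lemma B.1 then requires all sufficiently low scores to be hired, a contradiction. ∎
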